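\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,array}
\usepackage[margin=28mm]{geometry}

\newcommand{\gz}{\mathit{0}}
\newcommand{\gu}{\mathit{1}}
\newcommand{\eq}{\eqcirc}
\newcommand{\sw}{\mathbin{\&}}
\newcommand{\Cn}{\mathit{Cn}}
\newcommand{\atoms}{\mathit{atoms}}
\newcommand{\Tree}{\mathit{Tree}}
\newcommand{\V}{\mathcal{V}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{\bf A Short Proof of Finite Completeness of the \textit{DPLL} Procedure\\
with Dichotomous Branching for Propositional Product Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guller has introduced a \textit{DPLL} procedure with dichotomous branching for the propositional product logic and shown it to be complete for finite order clausal theories.
We give a short, self-contained proof of this theorem.
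It consists of one termination measure, one inspection of the theories which cannot be reduced further, and one Fourier--Motzkin elimination, which is proved in full.
Only thirteen of the twenty original rules are used, all of them unchanged.
The twelve rules other than the unit contradiction rule may be applied in any order, provided that the $\gz$-dichotomy is used only for atoms not yet decided.
The solution to the deduction problem for finite theories follows.

\medskip\noindent
{\bf Keywords:} product logic, \textit{DPLL} procedure, automated deduction, order clauses, Fourier--Motzkin elimination.
\end{abstract}

\section{Introduction}

Reasoning with graded truth over several inference steps calls for proof procedures in fuzzy logics.
In the product logic \cite{HGE}, truth values range over $[0,1]$ and strong conjunction is multiplication.
A proof procedure for it has to combine a propositional search with reasoning about products of real numbers.

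In the two-valued case, the standard search method is that of Davis, Putnam, Logemann, and Loveland (\textit{DPLL}) \cite{DP,DLL}, which branches on a literal and its negation.
Guller adapted it to the product logic, first with trichotomous branching \cite{G13} and later with dichotomous branching \cite{G23}.
His literals compare products of atoms by means of $\eq$ (equality), $\preceq$ (order), and $\prec$ (strict order).
A typical rule of \cite{G23} is
\[
\frac{S}{S\cup\{a\eq\gz\}\ \big|\ S\cup\{\gz\prec a\}}\,.
\]
A branch consisting of unit clauses is closed when some of its literals, over atoms known to be non-zero, multiply to a literal of the form $\Cn\prec\Cn$.
The main theorem \cite[Theorem~2]{G23} states that every finite set of clauses is the root of a finite derivation tree which is closed if the set is unsatisfiable, and otherwise is open and provides a model.
A solver based on this line of work is described in \cite{Uhl}.
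Related hyperresolution calculi appear in \cite{G16,G27}.

The proof in \cite{G23}, the only one known to us for this calculus, rests on seventeen lemmata and a long appendix.
It leads the input through four successive normal forms, each with its own induction, and restores the current form after each inference.
For the resulting unit theories, it builds a model atom by atom from the infinite set of all products of the given literals.
Finiteness of the relevant bounds is obtained from a form of Dickson's lemma and a decomposition into minimal products.

We reprove the theorem for the same calculus, on the basis of three observations.
\begin{enumerate}
\item
The unit contradiction rule accepts literals containing $\gu$.
Hence atoms equal to $\gu$ need not be detected or removed, and the guards $a\prec\gu$ need not be maintained.
Six rules concerning $\gu$ become unnecessary.
So does a seventh, if the guards $a\eq\gz$ are simply left in place.
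\item
Each of the remaining rules, apart from the two mentioned above, replaces a clause by at most two clauses of smaller weight.
So no intermediate normal form is needed.
We apply the rules as long as possible and look at the result only at the end.
\item
After taking logarithms, the result is a finite system of linear inequalities.
One elimination argument yields either a model or the exponents required by the unit contradiction rule.
\end{enumerate}
The whole proof is Lemmata~\ref{sound}--\ref{unit} and Theorem~\ref{main}.
Its only outside ingredient is K\"onig's lemma.

The tools themselves are classical.
Lemma~\ref{FM} is a form of Motzkin's transposition theorem \cite{Mot}, proved by Fourier--Motzkin elimination as in Kuhn \cite{Kuhn}.
The choice of a value between lower and upper bounds, which ends that proof, is also the core of the model construction in \cite{G23}.
Linear inequalities have been used before in the proof theory of Abelian, {\L}ukasiewicz, and product logics \cite{MOG05,MOG04,CGM}.
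That powers of one number, together with $0$, suffice for countermodels in the product logic is known from \cite{CT}.
Our measure is a numerical instance of the multiset ordering \cite{DM}.
Counting an equality twice is borrowed from the excess literal argument in \cite{G23}, which follows \cite{AB}.
Our contribution is the first two observations and the resulting proof.

The paper is organised as follows.
Section~\ref{S2} recalls the logic, and Section~\ref{S3} its clausal form.
Section~\ref{S4} states the rules and proves the theorem.
Section~\ref{S5} concludes.

\subsection{Preliminaries}

$\mathbb{N}$ contains $0$.
We write $X-Y$ for set difference and $\atoms(E)$ for the set of atoms occurring in an expression or a set of expressions $E$.
Pairs of natural numbers are compared lexicographically; this order is well-founded.
K\"onig's lemma says that a finitely branching tree without an infinite branch is finite.

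\section{Propositional product logic}\label{S2}

Formulae are built from countably many atoms and the constants $\gz,\gu$ by the unary connectives $\neg,\Delta$ and the binary connectives $\sw,\wedge,\vee,\rightarrow,\leftrightarrow,\eq,\preceq,\prec$.
A valuation $\V$ maps atoms to $[0,1]$ and is extended to a truth value $\|\phi\|^\V$ of every formula $\phi$ as follows.
The constants have the values $0$ and $1$.
The connectives $\sw,\wedge,\vee$ are product, minimum, and maximum.
On arguments $x,y$, the connective $\rightarrow$ gives $1$ if $x\le y$ and $y/x$ otherwise, and $\leftrightarrow$ gives the minimum of the two implications.
The connectives $\eq,\preceq,\prec$ give $1$ if $x=y$, $x\le y$, $x<y$, respectively, and $0$ otherwise.
We treat $\neg\phi$ and $\Delta\phi$ as abbreviations of $\phi\eq\gz$ and $\phi\eq\gu$.

We write $\V\models\phi$ iff $\|\phi\|^\V=1$.
For a set of formulae $T$, we write $T\models\phi$ iff every model of $T$ is a model of $\phi$.

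\section{Translation to clausal form}\label{S3}

The following notions are those of \cite{G23}.
A \emph{conjunction} is a non-empty product $a_0^{r_0}\sw\cdots\sw a_n^{r_n}$ of distinct atoms with integer exponents $r_i\ge1$; the order of factors is immaterial.
The symbols $\Cn,\Cn_i$ always denote conjunctions, and $\varepsilon,\varepsilon_i$ denote conjunctions or constants.
An \emph{order literal} is an expression $\varepsilon_1\diamond\varepsilon_2$ with $\diamond\in\{\eq,\preceq,\prec\}$.
It is \emph{pure} iff both sides are conjunctions.
The expressions $\varepsilon_1\eq\varepsilon_2$ and $\varepsilon_2\eq\varepsilon_1$ are two \emph{orientations} of one order literal; other literals have one orientation.
We write $\langle l\rangle$ for a chosen orientation of $l$.

An \emph{order clause} is a finite set of order literals, read as a disjunction.
The empty clause is $\square$, and a \emph{unit} clause is identified with its only literal.
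The notation $l\vee C$ presupposes $l\notin C$.
An \emph{order clausal theory} is a set of order clauses; it is \emph{unit} iff all its clauses are.
A valuation is a \emph{model} of it iff it makes some literal of every clause true.
From now on, we say just literal and clause.

\subsection{A technical treatment}

This subsection is needed only for Corollary~\ref{ded}.
It gives a compact variant of the translation in \cite{G23}, which names subformulae in the manner of Tseitin \cite{Tse}.

Let $T$ be a finite set of formulae and $\phi$ a formula.
For each occurrence $\theta$ of a subformula in $T\cup\{\phi\}$, take a fresh atom $\tilde a_\theta$.
If $\theta$ is an atom or a constant, introduce the clause $\tilde a_\theta\eq\theta$.
If $\theta=\theta_1\diamond\theta_2$, put $x=\tilde a_{\theta_1}$, $y=\tilde a_{\theta_2}$, $z=\tilde a_\theta$, and introduce the clauses
\[
y\preceq x\vee e_<,\qquad x\prec y\vee y\prec x\vee e_=,\qquad x\preceq y\vee e_>,
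\]
where the literals $e_<,e_=,e_>$ are given by the table
\[
\begin{array}{c|cccccccc}
\diamond & \sw & \wedge & \vee & \rightarrow & \leftrightarrow & \eq & \preceq & \prec\\ \hline
e_< & z\eq x\sw y & z\eq x & z\eq y & z\eq\gu & y\sw z\eq x & z\eq\gz & z\eq\gu & z\eq\gu\\
e_= & z\eq x\sw y & z\eq x & z\eq x & z\eq\gu & z\eq\gu & z\eq\gu & z\eq\gu & z\eq\gz\\
e_> & z\eq x\sw y & z\eq y & z\eq x & x\sw z\eq y & x\sw z\eq y & z\eq\gz & z\eq\gz & z\eq\gz
\end{array}
\]
Let $S_T^\phi$ consist of these clauses, the clauses $\tilde a_\psi\eq\gu$ for $\psi\in T$, and $\tilde a_\phi\prec\gu$.

\begin{lemma}\label{trans}
Let $T$ be finite.
Then $T\models\phi$ if and only if $S_T^\phi$ is unsatisfiable.
Every model of $S_T^\phi$ is a model of $T$ and not of $\phi$.
\end{lemma}

\begin{proof}
The three clauses say that $e_<$, $e_=$, or $e_>$ holds according as $\V(x)<\V(y)$, $\V(x)=\V(y)$, or $\V(x)>\V(y)$.
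In each case, the literal holds exactly when $\V(z)=\|x\diamond y\|^\V$.
By induction on subformulae, $\V\models S_T^\phi$ iff $\V(\tilde a_\theta)=\|\theta\|^\V$ for all $\theta$, $\V\models T$, and $\V\not\models\phi$.
The first of these conditions can always be met by changing only the values of the fresh atoms.
\end{proof}

\section{A \textit{DPLL} procedure over order clauses}\label{S4}

We begin with the vocabulary of the rules.
The \emph{guards} are the unit clauses
\[
a\eq\gz,\quad a\preceq\gz,\quad \gz\prec a,\quad a\prec\gu,\quad a\eq\gu,\quad \gu\preceq a,
\]
where $a$ is an atom.
The following literals are called \emph{contradictions} and \emph{tautologies}, respectively:
\begin{gather*}
\gz\eq\gu,\quad \gu\preceq\gz,\quad \gu\prec\gz,\quad \Cn\prec\gz,\quad \gu\prec\Cn,\quad \varepsilon\prec\varepsilon;\\
\varepsilon\eq\varepsilon,\quad \gz\preceq\gu,\quad \gz\preceq\Cn,\quad \Cn\preceq\gu,\quad \varepsilon\preceq\varepsilon,\quad \gz\prec\gu.
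\end{gather*}
The clause $\mathit{simplify}(D,a,\gz)$ arises from $D$ by replacing every side of a literal in which $a$ occurs with $\gz$.
The product $\odot$ of conjunctions adds exponents, and $\gu$ is its neutral element.
Oriented literals not containing $\gz$ are multiplied side by side.
The connective of the product is $\prec$ if some factor has $\prec$, is $\eq$ if all factors have $\eq$, and is $\preceq$ otherwise.

We use thirteen rules of \cite{G23}, under their original names.
The first two add a clause to a theory $S$.

\medskip\noindent
(R1) \emph{Unit contradiction rule.}
Derive $S\cup\{\square\}$, provided that $S$ is unit and there are distinct literals $l_0,\dots,l_n$ such that
\begin{itemize}
\item each $l_i$ is a member of $S$ not containing $\gz$, or is $a\preceq\gu$ for an atom $a$ with $a\prec\gu\notin S$;
\item $\gz\prec a\in S$ for all $a\in\atoms(l_0,\dots,l_n)$;
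\item $\bigodot_{i=0}^n\langle l_i\rangle^{\alpha_i}$ has the form $\Cn\prec\Cn$ for some orientations $\langle l_i\rangle$ and integers $\alpha_i\ge1$.
\end{itemize}

\noindent
(R2) \emph{$\gz$-dichotomy branching rule.}
For $a\in\atoms(S)$, branch into $S\cup\{a\eq\gz\}$ and $S\cup\{\gz\prec a\}$.

\medskip\noindent
Each of the other rules has the form $D\leadsto X$ or $D\leadsto X_1\mid X_2$, where $D\in S$.
It derives $(S-\{D\})\cup X$, or branches into $(S-\{D\})\cup X_1$ and $(S-\{D\})\cup X_2$.
\textbf{Except in (R8) and (R11), $D$ must not be a guard.}

\begin{itemize}\setlength{\itemsep}{3pt}
\item[(R3)] \emph{$\gu$-dichotomy branching rule.}\quad
$l\vee C\leadsto\{\Cn\eq\gu\}\mid\{C,\ \Cn\prec\gu\}$,\\
where $l$ is $\Cn\eq\gu$ or $\gu\preceq\Cn$, all exponents in $\Cn$ are $1$, and $C\ne\square$.

\item[(R4)] \emph{Pure dichotomy branching rule.}\quad
$l\vee C\leadsto\{l\}\mid\{C,\ l'\}$,\\
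where $\{l,l'\}=\{\Cn_1\preceq\Cn_2,\ \Cn_2\prec\Cn_1\}$, $\Cn_1\ne\Cn_2$, and $C\ne\square$.

\item[(R5)] \emph{Pure $\eq$-dichotomy branching rule.}\quad
$l\vee C\leadsto\{l\}\mid\{C,\ \Cn_1\prec\Cn_2\vee\Cn_2\prec\Cn_1\}$,\\
where $l$ is $\Cn_1\eq\Cn_2$, $\Cn_1\ne\Cn_2$, and $C\ne\square$.

\item[(R6)] \emph{Merging rule.}\quad
$\Cn_0\prec\gu\vee\dots\vee\Cn_n\prec\gu\vee C\leadsto\{(\bigodot_{i=0}^n\Cn_i)\prec\gu\vee C\}$,\\
where $n\ge1$ and $C$ has no literal of the form $\Cn\prec\gu$.

\item[(R7)] \emph{Simplification rule.}\quad
$l\vee C\leadsto\{C\cup\{l'\}\}$,\\
where either $l$ is $\Cn\eq\gu$ or $\gu\preceq\Cn$ and $l'$ is $\Cn'\eq\gu$, or $l$ is $\Cn\prec\gu$ and $l'$ is $\Cn'\prec\gu$.
Some exponent in $\Cn$ is at least $2$, and $\Cn'$ is $\Cn$ with all exponents set to $1$.

\item[(R8)] \emph{Guard $\gz$-replacement rule.}\quad
$a\preceq\gz\leadsto\{a\eq\gz\}$.

\item[(R9)] \emph{Contradiction rule.}\quad
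$l\vee C\leadsto\{C\}$, where $l$ is a contradiction.

\item[(R10)] \emph{Tautology rule.}\quad
$l\vee C\leadsto\emptyset$, where $l$ is a tautology.

\item[(R11)] \emph{$\gz$-simplification rule.}\quad
$D\leadsto\{\mathit{simplify}(D,a,\gz)\}$,\\
where $a\eq\gz\in S$, $a\in\atoms(D)$, and $D$ is not $a\eq\gz$.

\item[(R12)] \emph{$\gz$-contradiction rule.}\quad
$l\vee C\leadsto\{C\}$,\\
where $l$ is $\Cn\eq\gz$ or $\Cn\preceq\gz$, and $\gz\prec a\in S$ for all $a\in\atoms(\Cn)$.

\item[(R13)] \emph{$\gz$-consequence rule.}\quad
$\gz\prec\Cn\vee C\leadsto\emptyset$, where $\gz\prec a\in S$ for all $a\in\atoms(\Cn)$.
\end{itemize}

The seven rules of \cite{G23} which we never use are expansion, guard $\gu$-replacement, $\gu$-simplification, $\gu$-contradiction, $\gu$-consequence, and the two annihilation rules.

A \emph{\textit{DPLL}-tree} is a rooted tree labelled with theories, in which the successors of each inner vertex are the results of one rule application to it.
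A branch is \emph{closed} iff it ends in a leaf containing $\square$.
A tree is \emph{closed} iff all its branches are.
Branches and trees which are not closed are \emph{open}.

\begin{lemma}\label{sound}
In every application of {\rm(R1)--(R13)} to $S$, a valuation is a model of $S$ if and only if it is a model of one of the derived theories.
\end{lemma}

\begin{proof}
For (R1), a model of $S$ would make all $l_i$ true with both sides positive.
Multiplying them would give $\|\Cn\|<\|\Cn\|$, so neither $S$ nor $S\cup\{\square\}$ has a model.
Rule (R2) splits on whether $a$ has the value $0$.
Rules (R3)--(R5) split $l\vee C$ into the case that $l$ is true and the case that $l$ is false and $C$ is true.
Rules (R6) and (R7) replace $D$ by an equivalent clause, because a product of numbers in $[0,1]$ is $1$ iff all factors are $1$.
Rules (R8)--(R10) are immediate.
In (R11)--(R13), the guards named in the side condition are retained.
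Under these guards, the replacement is an equivalence, because a product is $0$ iff some factor is $0$.
\end{proof}

Call an atom $a$ \emph{decided} in $S$ iff $a\eq\gz\in S$ or $\gz\prec a\in S$.
A \emph{reduction step} is an application of (R2) to an undecided atom, or any application of (R3)--(R13).
A theory is \emph{irreducible} iff no reduction step applies to it.

\begin{lemma}\label{term}
There is no infinite sequence of reduction steps starting from a finite theory.
\end{lemma}

\begin{proof}
For a literal $l$, let $d$ be the sum of the exponents on its two sides, and put
\[
w(l)=\begin{cases}
2d+4 & \text{if $l$ is a pure equality},\\
d+3 & \text{if the connective of $l$ is $\preceq$},\\
d+2 & \text{otherwise}.
\end{cases}
\]
The \emph{weight} of a clause is $w(C)=\sum_{l\in C}w(l)$, so $w(C)\ge2$ if $C\ne\square$.
In each of (R3)--(R13), every new clause is lighter than $D$.
\begin{itemize}
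\item In (R3)--(R5), $w(D)=w(l)+w(C)\ge w(l)+2$, and every new clause other than $C$ has weight at most $w(l)+1$.
\item Rule (R6) lowers the weight by $2n$, rule (R7) lowers an exponent without introducing $\preceq$, and (R8) lowers the weight from $4$ to $3$.
\item Rule (R11) lowers $d$ in some literal and raises it in none. It changes no connective and creates no pure equality.
\item Rules (R9), (R10), (R12), (R13) only delete.
\end{itemize}
On each branch, at most two clauses replace $D$, and $2\cdot3^{w(D)-1}<3^{w(D)}$.
Hence (R3)--(R13) strictly decrease
\[
W(S)=\sum_{C\in S}3^{w(C)}.
\]

Let $u(S)$ be the number of undecided atoms of $S$.
No rule introduces an atom.
No rule removes $a\eq\gz$.
Only (R11) can remove $\gz\prec a$, and only when $a\eq\gz$ is present.
So $u$ never increases, and (R2), applied to an undecided atom, decreases it.
Thus every reduction step decreases the pair $(u(S),W(S))$.
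\end{proof}

The shape of an irreducible theory can be read off the rules.

\begin{lemma}\label{shape}
Let $S$ be irreducible and $\square\notin S$.
Put $Z=\{a\mid a\eq\gz\in S\}$ and $P=\atoms(S)-Z$.
Then
\[
S=\{a\eq\gz\mid a\in Z\}\cup\{\gz\prec a\mid a\in P\}\cup L,
\]
where each $D\in L$ is a unit clause not containing $\gz$, and $\emptyset\ne\atoms(D)\subseteq P$.
\end{lemma}

\begin{proof}
All atoms of $S$ are decided, so the first two sets are contained in $S$.
Let $D$ be any other clause of $S$.
Since (R11) does not apply, $\atoms(D)\subseteq P$.
Since (R8) does not apply, $D$ is not $a\preceq\gz$.
So if $D$ is a guard, it is $a\prec\gu$, $a\eq\gu$, or $\gu\preceq a$, as required.

Suppose that $D$ is not a guard.
By (R9) and (R10), it contains no contradiction or tautology.
The only other literals containing $\gz$ are $\Cn\eq\gz$, $\Cn\preceq\gz$, and $\gz\prec\Cn$, and these are excluded by (R12) and (R13).
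Hence every literal of $D$ has one of the forms
\[
\text{(a) }\ \Cn_1\diamond\Cn_2\ \text{ with }\Cn_1\ne\Cn_2;\qquad
\text{(b) }\ \Cn\eq\gu\ \text{ or }\ \gu\preceq\Cn;\qquad
\text{(c) }\ \Cn\prec\gu.
\]
Assume that $D$ has at least two literals.
If one of them has the form (a), then (R4) or (R5) applies.
If one has the form (b), then (R7) applies when it has an exponent greater than $1$, and (R3) applies otherwise.
If all have the form (c), then (R6) applies.
Therefore $D$ is unit.
\end{proof}

In the next lemma, an \emph{inequality} is an expression $f\ge0$ (\emph{weak}) or $f>0$ (\emph{strict}), where $f$ is a homogeneous linear form with integer coefficients.
Inequalities are added by adding their forms, and a sum is strict iff some summand is.

\begin{lemma}[Fourier, Motzkin]\label{FM}
If a finite set $\Sigma$ of inequalities in $x_1,\dots,x_m$ has no rational solution, then $0>0$ is a sum of members of $\Sigma$, repetitions being allowed.
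\end{lemma}

\begin{proof}
We use induction on $m$.
If $m=0$, then $0>0$ must belong to $\Sigma$.

Let $m\ge1$.
Replacing members by positive integer multiples, we may assume that every coefficient of $x_m$ is $N$, $-N$, or $0$, for a common $N\ge1$.
Let $\Sigma'$ consist of the members with coefficient $0$ and all sums of a member with coefficient $N$ and a member with coefficient $-N$.
It is a system in $x_1,\dots,x_{m-1}$.
By the induction hypothesis, it suffices to show that $\Sigma'$ has no rational solution.

Suppose that it has one, and substitute it into $\Sigma$.
What remains is finitely many lower bounds $p$ and upper bounds $q$ on $Nx_m$, each weak or strict.
By the definition of $\Sigma'$, we have $p\le q$ for every pair, and $p<q$ if either bound is strict.
If there are bounds of both kinds, then $Nx_m=(\max p+\min q)/2$ satisfies all of them.
Indeed, this value can equal a bound only when $\max p=\min q$, and then all bounds with this value are weak.
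If one kind is missing, any sufficiently large or sufficiently small rational $x_m$ will do.
So $\Sigma$ has a rational solution, a contradiction.
\end{proof}

\begin{lemma}\label{unit}
Let $S$ be finite and irreducible, and $\square\notin S$.
If {\rm(R1)} does not apply to $S$, then $S$ has a model with values in $\{0\}\cup\{2^{-k}\mid k\in\mathbb{N}\}$.
\end{lemma}

\begin{proof}
Take $P$ and $L$ from Lemma~\ref{shape}, which also shows that $S$ is unit, and put
\[
\Lambda=L\cup\{a\preceq\gu\mid a\in P,\ a\prec\gu\notin S\}.
\]
Introduce a variable $x_a$ for each $a\in P$.
Put $\widehat\gu=0$, and $\widehat\varepsilon=\sum_i r_ix_{a_i}$ for $\varepsilon=a_0^{r_0}\sw\cdots\sw a_n^{r_n}$.
The map $\varepsilon\mapsto\widehat\varepsilon$ is injective and turns $\odot$ into addition.
To each orientation $\varepsilon_1\diamond\varepsilon_2$ of a literal in $\Lambda$, assign the inequality $\widehat\varepsilon_2-\widehat\varepsilon_1>0$ if $\diamond$ is $\prec$, and $\widehat\varepsilon_2-\widehat\varepsilon_1\ge0$ otherwise.
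An equality thus gives two opposite weak inequalities.
Let $\Sigma$ be the set of all these inequalities.

Suppose that $\Sigma$ has no rational solution.
By Lemma~\ref{FM}, the inequalities of some list of oriented literals from $\Lambda$ add up to $0>0$.
Take a shortest such list.
It does not contain two different orientations of one equality, since such a pair contributes $0\ge0$ and could be dropped.
So it consists of $\langle l_0\rangle,\dots,\langle l_n\rangle$ with multiplicities $\alpha_i\ge1$, where $l_0,\dots,l_n\in\Lambda$ are distinct.
As the sum is $0>0$, the product $\bigodot_i\langle l_i\rangle^{\alpha_i}$ has the form $\varepsilon\prec\varepsilon$.
Here $\varepsilon\ne\gu$, because $l_0$ contains an atom.
All atoms involved belong to $P$ and so have their guards $\gz\prec a$ in $S$.
Thus (R1) applies, contrary to the assumption.

Hence $\Sigma$ has a rational solution and, by homogeneity, an integer solution $(x_a)_{a\in P}$.
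We have $x_a\le0$, since $\Lambda$ contains $a\prec\gu$ or $a\preceq\gu$.
Put $\V(a)=2^{x_a}$ for $a\in P$, and $\V(a)=0$ for all other atoms.
Then $\|\varepsilon\|^\V=2^{\widehat\varepsilon}$ for every side $\varepsilon$ of a literal in $L$, so $\V\models L$.
The remaining clauses of $S$ are the guards listed in Lemma~\ref{shape}, and they are true as well.
\end{proof}

The \emph{procedure} starts with the single vertex $S$ and, as long as possible, extends a leaf not containing $\square$.
It does so by an arbitrary reduction step if there is one, and otherwise by (R1) if that rule applies.

\begin{theorem}\label{main}
Let $S$ be a finite order clausal theory.
Every run of the procedure ends with a finite \textit{DPLL}-tree $\Tree$ with the root $S$, constructed using {\rm(R1)--(R13)}, such that
\begin{enumerate}
\item[\rm(i)] if $S$ is unsatisfiable, then $\Tree$ is closed;
\item[\rm(ii)] if $S$ is satisfiable, then $\Tree$ is open, and for each open branch there is a valuation with values in $\{0\}\cup\{2^{-k}\mid k\in\mathbb{N}\}$ which is a model of every theory on that branch, in particular of $S$.
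\end{enumerate}
\end{theorem}

\begin{proof}
An application of (R1) ends its branch, so by Lemma~\ref{term} there is no infinite branch.
By K\"onig's lemma, the tree is finite.

A leaf not containing $\square$ is irreducible, and (R1) does not apply to it.
By Lemma~\ref{unit}, it has a model with the stated values.
By Lemma~\ref{sound}, this is a model of every theory on the branch.
Hence an open tree has a satisfiable root, which gives (i) and the last claim of (ii).

Conversely, by Lemma~\ref{sound}, a model of $S$ is a model of some leaf.
That leaf does not contain $\square$, so $\Tree$ is open.
\end{proof}

Theorem~\ref{main} contains \cite[Theorem~2]{G23}, since our trees are trees of the calculus given there.
In the satisfiable case, that theorem asks for a model \emph{related to} the tree, that is, one recovered from a model of a leaf by restoring the atoms which the annihilation rules have removed.
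Our trees do not use those rules, so the model of the leaf serves unchanged.

The last paragraph of the proof applies to any finite tree built by (R1)--(R13), so these rules are refutation sound.
The procedure is also effective.
At an irreducible leaf, the elimination in Lemma~\ref{FM} computes either a solution of $\Sigma$, and hence a model, or a sum equal to $0>0$, and hence an application of (R1).

\begin{corollary}\label{ded}
Let $T$ be a finite set of formulae, $\phi$ a formula, and $\Tree$ a tree produced by the procedure from $S_T^\phi$.
Then $T\models\phi$ if and only if $\Tree$ is closed.
Every open branch yields a valuation $\V$ with $\V\models T$ and $\V\not\models\phi$.
\end{corollary}

\begin{proof}
Combine Lemma~\ref{trans} and Theorem~\ref{main}.
\end{proof}

As an example, the theory $S=\{\gz\prec a,\ a\sw b\preceq a\sw c,\ c\prec b\}$ denies the cancellation law.
Apply (R2) to $b$.
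On the branch $b\eq\gz$, rule (R11) gives $c\prec\gz$, and (R9) gives $\square$.
On the other branch, apply (R2) to $c$.
Under $c\eq\gz$, rule (R11) gives $a\sw b\preceq\gz$, and (R12) gives $\square$.
Under $\gz\prec c$, the theory is irreducible.
The inequalities $x_c-x_b\ge0$ and $x_b-x_c>0$ add up to $0>0$, and (R1) closes the branch with the product $a\sw b\sw c\prec a\sw b\sw c$.

If $\gz\prec a$ is omitted from $S$, then (R2), (R11), and (R10) lead to the open leaf $\{a\eq\gz,\ \gz\prec b,\ \gz\prec c,\ c\prec b\}$.
The solution $x_b=0$, $x_c=-1$ gives the model $\V(a)=0$, $\V(b)=1$, $\V(c)=\frac12$.

\section{Conclusions}\label{S5}

We have derived the completeness of Guller's procedure for finite order clausal theories from three facts.
Reduction steps terminate in any order.
An irreducible theory without $\square$ is unit and, apart from the guards for $\gz$, is a system of linear inequalities between logarithms.
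Such a system either is solvable or supplies an application of the unit contradiction rule.
Seven of the twenty original rules are not needed for completeness, although they may still shorten derivations in a solver.

\begin{thebibliography}{99}

\bibitem{AB}
R.~Anderson and W.~W. Bledsoe.
A linear format for resolution with merging and a new technique for establishing completeness.
{\em J. ACM}, 17(3):525--534, 1970.

\bibitem{CT}
R.~Cignoli and A.~Torrens.
An algebraic analysis of product logic.
{\em Multiple-Valued Logic}, 5:45--65, 2000.

\bibitem{CGM}
A.~Colacito, N.~Galatos, and G.~Metcalfe.
Theorems of alternatives for substructural logics.
arXiv:2002.11419, 2020.

\bibitem{DLL}
M.~Davis, G.~Logemann, and D.~Loveland.
A machine program for theorem-proving.
{\em Commun. ACM}, 5(7):394--397, 1962.

\bibitem{DP}
M.~Davis and H.~Putnam.
A computing procedure for quantification theory.
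{\em J. ACM}, 7(3):201--215, 1960.

\bibitem{DM}
N.~Dershowitz and Z.~Manna.
Proving termination with multiset orderings.
{\em Commun. ACM}, 22(8):465--476, 1979.

\bibitem{G13}
D.~Guller.
A DPLL procedure for the propositional product logic.
In {\em Proc. IJCCI 2013}. SciTePress, 2013.

\bibitem{G16}
D.~Guller.
Hyperresolution for propositional product logic.
In {\em Proc. IJCCI 2016}. SciTePress, 2016.

\bibitem{G23}
D.~Guller.
A DPLL procedure with dichotomous branching for propositional product logic.
arXiv:2310.15445, 2023.

\bibitem{G27}
D.~Guller.
Hyperresolution for product logic with truth constants.
arXiv:2612.45876.

\bibitem{HGE}
P.~H\'ajek, L.~Godo, and F.~Esteva.
A complete many-valued logic with product-conjunction.
{\em Arch. Math. Logic}, 35:191--208, 1996.

\bibitem{Kuhn}
H.~W. Kuhn.
Solvability and consistency for linear equations and inequalities.
{\em Amer. Math. Monthly}, 63(4):217--232, 1956.

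\bibitem{MOG04}
G.~Metcalfe, N.~Olivetti, and D.~Gabbay.
Analytic calculi for product logics.
{\em Arch. Math. Logic}, 43:859--889, 2004.

\bibitem{MOG05}
G.~Metcalfe, N.~Olivetti, and D.~Gabbay.
Sequent and hypersequent calculi for Abelian and {\L}ukasiewicz logics.
{\em ACM Trans. Comput. Logic}, 6(3):578--613, 2005.

\bibitem{Mot}
T.~S. Motzkin.
{\em Beitr\"age zur Theorie der linearen Ungleichungen}.
Dissertation, University of Basel; Jerusalem, 1936.

\bibitem{Tse}
G.~S. Tseitin.
On the complexity of derivation in propositional calculus.
In {\em Studies in Constructive Mathematics and Mathematical Logic, Part II}, pages 115--125, 1970.

\bibitem{Uhl}
I.~Uhliarik.
The implementation of a product fuzzy DPLL solver.
In {\em Proc. IJCCI 2020}, pages 252--263. SciTePress, 2020.

\end{thebibliography}

\end{document}
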